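\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\supp}{\operatorname{supp}}

\title{Deconvolution of spherical data by exponential tilting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capitao-Miniconi and Gassiat showed that a density on a sphere of unknown center and radius can be identified after convolution with an unknown noise having independent coordinates. We give a one-page proof of this theorem, and remove its positivity assumption in dimension $d\geq 3$. Exponential tilting reduces the problem to finitely supported noise, where it is immediate. The same idea shows that the radius can be estimated at the rate $n^{-1/2}$, with no moment condition on the noise. The estimator is theirs when $d=2$, and a symmetrized version of theirs when $d\geq 3$.
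\end{abstract}

\section{Introduction}

Let $d\geq 2$. We observe $n$ independent copies $Y_1,\ldots,Y_n$ of
\begin{equation}\label{eq:model}
Y=X+\varepsilon ,
\end{equation}
where the signal $X$ has a density on the sphere of $\R^d$ with center $C^\star$ and radius $R^\star>0$, and the noise $\varepsilon$ is independent of $X$ and has independent coordinates. The center, the radius, the density and the law of the noise are all unknown.

This model was studied by Capitao-Miniconi and Gassiat \cite{CMG}; we use the numbering of the arXiv version. Their main structural result, Theorem 2, says that the model is identifiable up to translation. Their Theorem 3 then bounds the squared error of a minimum contrast estimator of $R^\star$ by $n^{-1+\delta}$, for every $\delta>0$.

Both proofs go through the general theory of Gassiat, Le Corff and Leh\'ericy \cite{GLL}, which builds on \cite{GR}. Identifiability is deduced from the main theorem of \cite{GLL}, which concerns the complex zeros of characteristic functions and rests on Hadamard's factorization. Its dependence hypothesis is checked by computing conditional laws on the sphere, under a positivity assumption when $d\geq 3$. Geometric criteria for the same hypothesis, in terms of thin slices of the support, were later given in \cite[Section 5]{CMGL}. The rate requires in addition a lower bound on the contrast adapted from \cite{GLL}, a peeling argument and estimates on Bessel functions.

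We argue directly, and use no result from these papers.
\begin{itemize}
\item Theorem \ref{theo:ident} contains the identifiability theorem of \cite{CMG} in every dimension. It holds for all densities, which answers a question in \cite[Section 6]{CMG}. The proof involves no complex zeros and no conditional laws.
\item Theorem \ref{theo:radius} gives the rate $n^{-1/2}$ for the radius in every dimension, which answers another question asked there. For $d=2$ it contains \cite[Theorem 3]{CMG}, with $\delta=0$ and without the finite variance assumption. For $d\geq3$ our contrast treats the $d$ coordinates separately, whereas that of \cite{CMG} groups them into two blocks. We do not prove a rate for the two-block estimator when $d\geq 3$.
\end{itemize}

Several ingredients are borrowed. The cancellation of the noise in \eqref{eq:D0} and the contrast built on it come from \cite{GR,GLL}. The use of the Helmholtz equation to reach the radius comes from \cite{CMG}. Limits of exponential tilts are classical in the theory of exponential families \cite{BN}, and Proposition \ref{prop:stab} follows the usual compactness--uniqueness scheme for partial differential equations.

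Section \ref{sec:ident} gives the complete proof of identifiability, then defines the estimators and states a stability inequality. Section \ref{sec:rates} deduces the rates, and Section \ref{sec:discu} comments on the two-block contrast. The stability inequality is proved in Section \ref{sec:proofs}.

\section{Identifiability and estimation method}\label{sec:ident}

\subsection{Preliminaries: exponential tilting}

Let $e_1,\ldots,e_d$ be the canonical basis of $\R^d$. Hyperplanes are affine. The Laplace and Fourier transforms of a compactly supported signed measure $\mu$ are the entire functions
$$
\Lambda(t)=\int e^{t\cdot x}\,d\mu(x),\qquad \Psi(t)=\Lambda(it).
$$
If $\mu$ is a probability measure and $t\in\R^d$, the tilted measure $\mu_t=e^{t\cdot x}\mu/\Lambda(t)$ is a probability measure with the same support, and its mean is $\nabla\log\Lambda(t)$.

\begin{lemma}\label{lem:tilt}
Let $\mu$ be a probability measure on a sphere centered at $0$. As $\tau\to+\infty$, every weak limit point of $\mu_{\tau v}$ is carried by the maximizers of $x\mapsto v\cdot x$ on $\supp\mu$. In particular:
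\begin{itemize}
\item[(a)] if $v\in\supp\mu$, then $\mu_{\tau v}\to\delta_v$;
\item[(b)] for each $j$ and almost every $v\in e_j^\perp$, the limit points are carried by a set $\{y+re_j,\,y-re_j\}$ with $y\in e_j^\perp$ and $r\geq0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h(v)=\max\{v\cdot x:x\in\supp\mu\}$. For $\eta>0$,
$$
\mu_{\tau v}\big(v\cdot x<h(v)-2\eta\big)\leq \frac{e^{-\tau\eta}}{\mu(v\cdot x>h(v)-\eta)}\longrightarrow0 .
$$
This gives the first claim, and (a). The restriction of $h$ to $e_j^\perp$ is convex, so it has a gradient $y$ at almost every $v$. The projection on $e_j^\perp$ of any maximizer is a subgradient at $v$, hence equals $y$. The line $y+\R e_j$ meets the sphere in a set of the stated form.
\end{proof}

\subsection{Identifiability theorem}

We keep the spherical coordinates $S:[0,1]^{d-1}\to\R^d$ of \cite{CMG}. With $\vartheta=(2\pi u_1,\pi u_2,\ldots,\pi u_{d-1})$,
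$$
S_j(u)=\sin\vartheta_1\cdots\sin\vartheta_{j-1}\cos\vartheta_j\quad(j<d),\qquad S_d(u)=\sin\vartheta_1\cdots\sin\vartheta_{d-1}.
$$
For a real integrable $f$, let $\mu_{f,R}$ be the image of $f(u)du$ under $u\mapsto RS(u)$, and let $\Psi_{f,R}$ be its Fourier transform. Off a null set, $S$ is a diffeomorphism onto an open subset of the unit sphere. So for $R>0$ the measure $\mu_{f,R}$ determines $f$ almost everywhere and charges no hyperplane. We abbreviate $\mu=\mu_{f,R}$ and $\mu^\star=\mu_{f^\star,R^\star}$, with transforms $\Lambda,\Psi$ and $\Lambda^\star,\Psi^\star$.

When $f$ is a probability density, $\mathbb P_{C,R,f,\Q}=\delta_C*\mu_{f,R}*\Q$ is the law of $Y$ in \eqref{eq:model} for the noise law $\Q$. Finally, for functions $\phi,\psi$ of $d$ variables, put
$$
\psi^\otimes(t)=\prod_{j=1}^d\psi(t_je_j),\qquad D(\phi,\psi)=\phi\,\psi^\otimes-\psi\,\phi^\otimes .
$$

\begin{theorem}\label{theo:ident}
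Let $f,f^\star$ be probability densities on $[0,1]^{d-1}$, let $\Q,\Q^\star$ be product probability measures on $\R^d$, and let $C,C^\star\in\R^d$, $R\geq0$, $R^\star>0$. Put $m=C-C^\star$. Then $\mathbb P_{C,R,f,\Q}=\mathbb P_{C^\star,R^\star,f^\star,\Q^\star}$ if and only if
$$
R=R^\star,\qquad f=f^\star\ \text{a.e.},\qquad \Q=\Q^\star(\cdot+m).
$$
In that case, if $\Q$ and $\Q^\star$ both have mean zero, then $C=C^\star$ and $\Q=\Q^\star$.
\end{theorem}

\begin{proof}
The ``if'' part and the last sentence are clear. Assume that the two laws agree, and let $\psi$ be their characteristic function.

\emph{Step 1: cancelling the noise.} Near $0$, the factors coming from the center and from the noise cancel in $\psi/\psi^\otimes$. Thus $\Psi/\Psi^\otimes=\Psi^\star/(\Psi^\star)^\otimes$, that is,
\begin{equation}\label{eq:D0}
D(\Psi,\Psi^\star)=0 .
\end{equation}
By analyticity \eqref{eq:D0} holds on $\C^d$. Since $\Lambda^\star>0$ on $\R^d$, we get
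\begin{equation}\label{eq:G}
\Lambda(t)=\Lambda^\star(t)\prod_{j=1}^dG_j(t_j)\quad(t\in\R^d),\qquad\text{where } G_j(s)=\frac{\Lambda(se_j)}{\Lambda^\star(se_j)}.
\end{equation}

\emph{Step 2: reduction to finitely supported noise.} Fix $j$, and choose $v\in e_j^\perp$ for which Lemma \ref{lem:tilt}(b) holds for both $\mu$ and $\mu^\star$. Dividing \eqref{eq:G} at $se_j+\tau v$ by \eqref{eq:G} at $\tau v$ gives
$$
\int e^{sx_j}\,d\mu_{\tau v}=G_j(s)\int e^{sx_j}\,d\mu^\star_{\tau v}.
$$
Let $\tau\to\infty$ along a sequence for which both tilted measures converge. We obtain $F_j=G_jF_j^\star$, where $F_j$ and $F_j^\star$ are Laplace transforms of probability measures on $\R$, each carried by at most two points. Then \eqref{eq:G} reads $\Lambda(t)\prod_jF_j^\star(t_j)=\Lambda^\star(t)\prod_jF_j(t_j)$. In other words,
\begin{equation}\label{eq:finite}
\mu*\sigma^\star=\mu^\star*\sigma
\end{equation}
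for two finitely supported probability measures $\sigma$ and $\sigma^\star$.

\emph{Step 3: restriction to one sphere.} The right side of \eqref{eq:finite} charges no hyperplane, so neither does $\mu$. Two distinct spheres meet inside a hyperplane. Hence a translate of $\mu$ or $\mu^\star$ charges no sphere but its own. Pick an atom $a$ of $\sigma$, and restrict \eqref{eq:finite} to the sphere with center $a$ and radius $R^\star$. The right side becomes $\sigma(\{a\})\,\mu^\star*\delta_a\neq0$. The left side becomes $0$ if $R\neq R^\star$, and $\sigma^\star(\{a\})\,\mu*\delta_a$ if $R=R^\star$. So $R=R^\star$, and the probability measures $\mu,\mu^\star$ are proportional, hence equal.

Finally, the analytic function $\Psi=\Psi^\star$ is nonzero on a dense subset of $\R^d$. Dividing $\psi$ by it and using continuity, we see that $\delta_C*\Q$ and $\delta_{C^\star}*\Q^\star$ have the same characteristic function.
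\end{proof}

\subsection{Estimation method and stability}

As in \cite{CMG}, fix $\nu_{\rm est}>0$, radii $0<R_{\min}<R_{\max}$, and a compact set $\mathcal F\subset L^2((0,1)^{d-1})$ of real functions with integral $1$. These functions may change sign. Put
$$
\Theta=\mathcal F\times[R_{\min},R_{\max}],\qquad K=\sup_{f\in\mathcal F}\|f\|_{L^1}\geq1,\qquad B_\nu=[-\nu,\nu]^d,
$$
and write $\|\cdot\|_\nu$ for the norm of $L^2(B_\nu)$. With $\psi_n(t)=n^{-1}\sum_{k=1}^ne^{it\cdot Y_k}$, the contrast is
$$
M_n(f,R)=\|D(\Psi_{f,R},\psi_n)\|_{\nu_{\rm est}}^2 .
$$
Let $(\widehat f,\widehat R)\in\Theta$ be measurable and satisfy $M_n(\widehat f,\widehat R)\leq\inf_\Theta M_n+1/n$. Put
$$
\widehat\Psi=\Psi_{\widehat f,\widehat R},\qquad \widehat C=\frac1n\sum_{k=1}^nY_k-\widehat R\int S(u)\widehat f(u)\,du .
$$
For $d=2$ these are exactly the estimators of \cite{CMG}. Their analysis rests on the following deterministic inequality, proved in Section \ref{sec:proofs}.

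\begin{proposition}\label{prop:stab}
There is $\nu_0=\nu_0(d,\Theta)>0$ such that, for each $\nu\in(0,\nu_0]$, some constant $A=A(d,\Theta,\nu)$ satisfies
$$
|R-R^\star|+|\nabla\Psi(0)-\nabla\Psi^\star(0)|+\|\Psi-\Psi^\star\|_\nu\leq A\,\|D(\Psi,\Psi^\star)\|_\nu
$$
for all $(f,R),(f^\star,R^\star)\in\Theta$ with $f^\star\geq0$.
\end{proposition}

\section{Convergence rates of the estimators}\label{sec:rates}

Let $Y$ have law $\mathbb P_{C^\star,R^\star,f^\star,\Q^\star}$, with $\Q^\star$ a product measure. The noise enters the bound only through
$$
q_\nu=\inf_{t\in B_\nu}|Ee^{it\cdot\varepsilon}|,
$$
which is positive for small $\nu$. In the notation of \cite{CMG}, $q_\nu\geq(c_\nu^\star)^2$.

\begin{theorem}\label{theo:radius}
Let $\nu\in(0,\nu_{\rm est}]$. There is a constant $A'=A'(d,\Theta,\nu,\nu_{\rm est})$ with the following property. If $(f^\star,R^\star)\in\Theta$ and $q_\nu>0$, then for all $n\geq1$ and $\xi\geq1$, with probability at least $1-e^{-\xi}$,
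$$
|\widehat R-R^\star|^2+|\nabla\widehat\Psi(0)-\nabla\Psi^\star(0)|^2+\|\widehat\Psi-\Psi^\star\|_{\nu\wedge\nu_0}^2\leq\frac{A'}{q_\nu^2}\,\frac{\xi}{n}.
$$
If moreover the noise has mean zero and finite variance, then $\widehat C-C^\star=O_{\mathbb P}(n^{-1/2})$.
\end{theorem}

\begin{proof}
Let $\psi$ be the characteristic function of $Y$, and put
$$
Z_n=\|\psi_n-\psi\|_{\nu_{\rm est}}+\sum_{j=1}^d\big\|t\mapsto(\psi_n-\psi)(t_je_j)\big\|_{\nu_{\rm est}},\qquad V=(d+1)(2\nu_{\rm est})^{d/2}.
$$
Since $E|\psi_n(t)-\psi(t)|^2\leq1/n$, we have $EZ_n\leq V/\sqrt n$. Changing one observation changes $Z_n$ by at most $2V/n$. McDiarmid's inequality \cite{McD} states that a function of $n$ independent variables, each of which affects it by at most $\beta$, exceeds its mean by more than $\beta\sqrt{n\xi/2}$ with probability at most $e^{-\xi}$. So $Z_n\leq V(1+\sqrt{2\xi})/\sqrt n$ with probability at least $1-e^{-\xi}$.

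On $\R^d$ we have $|\Psi|\leq K$ and $|\psi|,|\psi_n|\leq1$. Hence, for all $(f,R)\in\Theta$,
$$
\big|M_n(f,R)^{1/2}-\|D(\Psi,\psi)\|_{\nu_{\rm est}}\big|\leq K^dZ_n .
$$
As $\Q^\star$ is a product measure, $|D(\Psi,\psi)(t)|=|Ee^{it\cdot\varepsilon}|\,|D(\Psi,\Psi^\star)(t)|$, which vanishes for $\Psi=\Psi^\star$. Therefore
$$
q_\nu\|D(\widehat\Psi,\Psi^\star)\|_\nu\leq M_n(\widehat f,\widehat R)^{1/2}+K^dZ_n\leq M_n(f^\star,R^\star)^{1/2}+n^{-1/2}+K^dZ_n\leq2K^dZ_n+n^{-1/2}.
$$
Proposition \ref{prop:stab}, applied with $\nu\wedge\nu_0$, gives the first claim. For the second, use Chebyshev's inequality and
$$
\widehat C-C^\star=\frac1n\sum_{k=1}^n(Y_k-EY)+i\big(\nabla\widehat\Psi(0)-\nabla\Psi^\star(0)\big).\qedhere
$$
\end{proof}

The bounds on $\widehat R$ and $\widehat\Psi$ are also the two inputs from which \cite[Section 7.4]{CMG} derives the rate for the density when $d=2$. We have nothing to add to that derivation.

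\section{Discussion}\label{sec:discu}

Both theorems use the fact that a line meets a sphere in at most two points. This is why we separate all the coordinates. Grouping $d-1$ of them discards part of the assumed independence, and the last step in the proof of Proposition \ref{prop:stab} then fails. For example, let $d=3$ and let $\mu^\star$ have density proportional to $e^{x_2}$ with respect to surface measure, so that $\Lambda^\star(t)$ is a function of $|t+e_2|$. The function $g(t)=\arctan(t_3/(1+t_2))$ depends on the second block only, and it solves the linearized equation $\Delta g+2\nabla g\cdot\nabla\log\Lambda^\star=0$ near $0$. This solution does not move the radius, so it does not contradict \cite[Theorem 3]{CMG}.

Proposition \ref{prop:stab} takes the place of the lower bound on $M(\Phi+h;\nu|\Phi)$ in \cite[Section 7.1]{CMG}. As displayed in the arXiv version, that bound needs some restriction on $h$, since the contrast vanishes when $\Phi+h=e^{im\cdot t}\Phi$. There is also an erratum \cite{Err} to \cite{GLL}, whose text we have not been able to consult. The present proofs depend on neither.

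The constant $A$ is obtained by compactness. It would be useful to have an explicit value in terms of $\mathcal F$.

\section{Proofs}\label{sec:proofs}

It remains to prove Proposition \ref{prop:stab}. We need uniqueness in \eqref{eq:D0} when $f$ may change sign, and uniqueness for the linearized problem. Both follow from one lemma, with $\theta=1$ and $\theta=0$ respectively.

\subsection{A rigidity lemma}

\begin{lemma}\label{lem:rigid}
Let $f^\star$ be a probability density, $R^\star>0$ and $L=\log\Lambda^\star$. Let $\theta\in\{0,1\}$, $c\in\R$ and $s_0>0$. Suppose that $p_1,\ldots,p_d$ are real $C^1$ functions on $\{|s|\geq s_0\}$ such that
\begin{equation}\label{eq:ric}
\sum_{j=1}^d\Big(p_j'(t_j)+\theta\,p_j(t_j)^2+2p_j(t_j)\,\partial_jL(t)\Big)=c\qquad\text{whenever }\min_j|t_j|\geq s_0.
\end{equation}
Then $c=0$ and each $p_j$ vanishes on a half-line.
\end{lemma}

\begin{proof}
Reflecting the $j$th coordinate and replacing $p_j(s)$ by $-p_j(-s)$ preserves \eqref{eq:ric}. So we may assume that $\Omega=\supp\mu^\star\cap(0,\infty)^d$ has positive mass. Then $\Omega$ is not covered by finitely many hyperplanes. We work on $[s_0,\infty)$.

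\emph{Step 1: each $p_j$ is bounded.} Freeze the other variables in \eqref{eq:ric}. Since $|\nabla L|\leq R^\star$,
$$
p_j'+\theta p_j^2+2\omega p_j=O(1),
$$
where $\omega=\partial_jL$ is bounded. By Lemma \ref{lem:tilt}, applied to a fixed tilt of $\mu^\star$, $\omega(s)$ tends to $\max\{x_j:x\in\supp\mu^\star\}>0$. If $\theta=0$, it follows that $p_jp_j'<0$ whenever $s$ and $|p_j(s)|$ are large, so $p_j$ is bounded. If $\theta=1$, then $p_j'\leq-p_j^2/2$ whenever $|p_j|$ is large. This bounds $p_j$ from above. It also bounds $p_j$ from below, since a large negative value would force blow-up in finite time.

\emph{Step 2: each $p_j$ is explicit.} Fix $j$. By Lemma \ref{lem:tilt}(b), choose $v\in e_j^\perp$ with $v_k>0$ for $k\neq j$, and a sequence $\tau\to\infty$ along which
$$
\mu^\star_{\tau v}\to\alpha\delta_{y+re_j}+(1-\alpha)\delta_{y-re_j}.
$$
With $F(s)=\alpha e^{rs}+(1-\alpha)e^{-rs}$, we get $\nabla L(se_j+\tau v)\to y+(F'(s)/F(s))e_j$. Subtract \eqref{eq:ric} at $s_0e_j+\tau v$ from \eqref{eq:ric} at $se_j+\tau v$. The terms with $k\neq j$ tend to $0$, because $p_k$ is bounded and the limit of $\partial_kL$ does not depend on $s$. So for some constant $\kappa$,
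$$
p_j'+\theta p_j^2+2p_jF'/F=\kappa .
$$
\begin{itemize}
\item If $\theta=0$, this says $(F^2p_j)'=\kappa F^2$. When $F'/F$ is constant, the bounded solutions are a constant plus a multiple of a decaying exponential. Otherwise $r>0$ and $0<\alpha<1$, and integration shows that $p_j\to\kappa/(2r)$ exponentially fast.
\item If $\theta=1$, the function $H=F\exp\int_{s_0}^s p_j$ satisfies $H''=(\kappa+r^2)H$. Being positive on a half-line, it is affine or a combination of two real exponentials. Moreover $p_j=H'/H-F'/F$.
\end{itemize}
In both cases $p_j$ has a limit $\ell_j$, and $p_j-\ell_j$ is either exponentially small or equivalent to $1/s$. It is also a quotient of finite linear combinations of functions $s^ke^{\lambda s}$ with $\lambda$ real. So unless $p_j\equiv\ell_j$, taking leading terms gives
\begin{equation}\label{eq:asym}
p_j(s)-\ell_j\sim\kappa_js^{k_j}e^{-\lambda_js},\qquad\frac{p_j'(s)}{p_j(s)-\ell_j}\to-\lambda_j,
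\end{equation}
where $\kappa_j\neq0$, and either $\lambda_j>0$ or $(\kappa_j,k_j,\lambda_j)=(1,-1,0)$. In particular $p_j'\to0$.

\emph{Step 3: rays through the support.} For $x\in\Omega$, Lemma \ref{lem:tilt}(a) gives $\nabla L(\tau x)\to x$. Taking $t=\tau x$ in \eqref{eq:ric} and letting $\tau\to\infty$, we find $\theta|\ell|^2+2\ell\cdot x=c$ on $\Omega$. Hence $\ell=0$ and $c=0$.

Suppose that $J=\{j:p_j\not\equiv0\}$ is not empty. By \eqref{eq:ric} and \eqref{eq:asym}, for $x\in\Omega$,
$$
\sum_{j\in J}p_j(\tau x_j)\big(2x_j-\lambda_j+o(1)\big)=0 .
$$
Avoiding finitely many hyperplanes, choose $x$ so that $2x_j\neq\lambda_j$ for $j\in J$ and the nonzero numbers $\lambda_jx_j$ are distinct. Each term with $\lambda_j=0$ is equivalent to $2/\tau$. The other terms decay exponentially, at distinct rates. Such a sum cannot vanish for large $\tau$, a contradiction.
\end{proof}

\subsection{Uniqueness for signed densities}

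\begin{lemma}\label{lem:signed}
Let $(f,R),(f^\star,R^\star)\in\Theta$ with $f^\star\geq0$. If $D(\Psi,\Psi^\star)=0$ near $0$, then $\Psi=\Psi^\star$.
\end{lemma}

\begin{proof}
Identity \eqref{eq:G} still holds, with $G_j$ real analytic and $G_j(0)=1$. If $G_j(s)=0$, then $\Lambda$ vanishes on $se_j+e_j^\perp$, so the projection of $e^{sx_j}\mu$ on $e_j^\perp$ is zero. On the sphere, every function which is even in $x_j$ factors through this projection. Hence $e^{sx_j}\mu$ is odd in $x_j$, that is, the reflection of $\mu$ equals $-e^{2sx_j}\mu$. If this held for two values of $s$, then $\mu$ would be carried by $\{x_j=0\}$, which is impossible. So $G_j$ has at most one real zero.

Since $\Delta\Lambda=R^2\Lambda$ and $\Delta\Lambda^\star=(R^\star)^2\Lambda^\star$, applying $\Delta$ to \eqref{eq:G} gives \eqref{eq:ric} for large $s_0$, with $p_j=G_j'/G_j$, $\theta=1$ and $c=R^2-(R^\star)^2$. By Lemma \ref{lem:rigid}, each $G_j$ is constant on a half-line, so $G_j\equiv1$.
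\end{proof}

\subsection{Proof of Proposition \ref{prop:stab}}

We write $\lesssim$ for an inequality up to a constant depending only on $d,\Theta,\nu$.

\emph{Step 1: logarithms.} We have $|\Psi(t)-1|\leq KR_{\max}|t|$ on $\R^d$. Choose $\nu_0$ so that the principal logarithm satisfies $|\log\Psi|\leq1/(2d+2)$ on $B_{\nu_0}$ for all $(f,R)\in\Theta$. On this cube each derivative of $\log\Psi$ is bounded uniformly over $\Theta$, and depends continuously on $(f,R)$ in the uniform norm. Let $\nu\leq\nu_0$ and put
$$
w=\log\Psi-\log\Psi^\star,\qquad\rho(t)=w(t)-\sum_{j=1}^dw(t_je_j).
$$
Then $|\rho|\leq1$ and $D(\Psi,\Psi^\star)=\Psi^\star\Psi^\otimes(e^\rho-1)$, so $|\rho|\lesssim|D(\Psi,\Psi^\star)|$ on $B_\nu$. The Helmholtz equations $\Delta\Psi=-R^2\Psi$ and $\Delta\Psi^\star=-(R^\star)^2\Psi^\star$ give
\begin{equation}\label{eq:w}
\Delta w+b\cdot\nabla w=-c,\qquad b=\nabla(\log\Psi+\log\Psi^\star),\quad c=R^2-(R^\star)^2,
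\end{equation}
the dot product being bilinear.

Fix $\chi\in C_c^\infty(-\nu,\nu)$ with integral $1$. Testing \eqref{eq:w} against $\prod_j\chi(t_j)$ and integrating by parts gives $|c|\lesssim\|w\|_\nu$. Recall the interior estimate for the Laplacian: for $k\geq0$ and open cubes $U'\Subset U$, the norm $\|w\|_{H^{k+1}(U')}$ is at most a constant times $\|\Delta w\|_{H^{k-1}(U)}+\|w\|_{H^k(U)}$. Applying it repeatedly to \eqref{eq:w}, and then Sobolev's embedding, we obtain
\begin{equation}\label{eq:int}
\|w\|_{C^3(B_{\nu'})}\lesssim\|w\|_\nu\qquad(0<\nu'<\nu),
\end{equation}
with a constant that also depends on $\nu'$. As $\nabla w(0)=\nabla\Psi(0)-\nabla\Psi^\star(0)$, all three terms on the left side of Proposition \ref{prop:stab} are $\lesssim\|w\|_\nu$. It therefore suffices to prove that $\|w\|_\nu\lesssim\|\rho\|_\nu$.

\emph{Step 2: compactness.} If this fails, there is a sequence of pairs of parameters with $w_n\neq0$ and $\|\rho_n\|_\nu/\|w_n\|_\nu\to0$. We pass to subsequences freely. Both parameters converge in $\Theta$, to limits $(f,R)$ and $(f^\star,R^\star)$ with $f^\star\geq0$. Since $w_n$ is bounded, $\|\rho_n\|_\nu\to0$, and Lemma \ref{lem:signed} shows that the limits satisfy $\Psi=\Psi^\star$. Thus $b_n\to2\nabla\log\Psi^\star$ uniformly. Put $g_n=w_n/\|w_n\|_\nu$, and let $\gamma$ be the limit of the bounded real sequence $c_n/\|w_n\|_\nu$.

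We claim that $(g_n)$ is relatively compact in $L^2(B_\nu)$. Define
$$
P_jg(t_j)=\int g(t)\prod_{k\neq j}\chi(t_k)\,dt_k,\qquad Pg=\sum_{j=1}^dP_jg-(d-1)\int g(t)\prod_{k}\chi(t_k)\,dt_k .
$$
The operator $P$ is bounded on $L^2(B_\nu)$ and fixes every function of a single coordinate. Hence
$$
g_n-Pg_n=(\rho_n-P\rho_n)/\|w_n\|_\nu\longrightarrow0\quad\text{in }L^2(B_\nu).
$$
Write $b\cdot\nabla w=\operatorname{div}(wb)-w\operatorname{div}b$ in \eqref{eq:w}, apply $P_j$, and integrate by parts in the variables $t_k$, $k\neq j$. This gives $(P_jg_n)''=\alpha_n'+\beta_n$ with $\alpha_n,\beta_n$ bounded in $L^2(-\nu,\nu)$. Integrating twice, $P_jg_n$ is bounded in $H^1(-\nu,\nu)$ up to an affine function. That affine function is bounded too, because $P_jg_n$ is bounded in $L^2$. The Arzel\`a--Ascoli theorem proves the claim.

So $g_n\to g$ in $L^2(B_\nu)$, with $\|g\|_\nu=1$ and $g=Pg$. By \eqref{eq:int} the convergence also holds in $C^2$ on smaller cubes. Hence $g(0)=0$, $g(t)=\sum_ja_j(t_j)$ with $a_j(s)=g(se_j)$, and
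\begin{equation}\label{eq:lin}
\sum_{j=1}^d\Big(a_j''(t_j)+2a_j'(t_j)\frac{\partial_j\Psi^\star(t)}{\Psi^\star(t)}\Big)=-\gamma\qquad\text{on }(-\nu,\nu)^d.
\end{equation}

\emph{Step 3: the limit vanishes.} On the $j$th coordinate axis, \eqref{eq:lin} is a linear differential equation for $a_j$. Its coefficients and right side are holomorphic wherever $\Psi^\star(se_j)\neq0$. Since $\Lambda^\star>0$ on $\R^d$, this includes a simply connected neighborhood of the cross $(-\nu,\nu)\cup i\R$. So $a_j$ extends holomorphically to that neighborhood, and by analytic continuation \eqref{eq:lin} holds on $(i\R)^d$.

The functions $p_j(s)=-i\,a_j'(-is)$, $s\in\R$, therefore satisfy \eqref{eq:ric} with $\theta=0$ and $c=\gamma$. This equation is linear with real coefficients, so Lemma \ref{lem:rigid} applies to their real parts and to their imaginary parts. These are real analytic, hence vanish identically. Thus each $a_j$ is constant and $g\equiv g(0)=0$, which contradicts $\|g\|_\nu=1$. \qed

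\begin{thebibliography}{9}

\bibitem{BN} O. Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.

\bibitem{CMG} J. Capitao-Miniconi and \'E. Gassiat. Deconvolution of spherical data corrupted with unknown noise. \emph{Electron. J. Stat.} 17(1), 2023. arXiv:2203.00654.

\bibitem{CMGL} J. Capitao-Miniconi, \'E. Gassiat and L. Leh\'ericy. Support and distribution inference from noisy data. arXiv:2304.09452.

\bibitem{GLL} \'E. Gassiat, S. Le Corff and L. Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50(1), 2022. arXiv:2006.14226.

\bibitem{Err} \'E. Gassiat, S. Le Corff and L. Leh\'ericy. Erratum: Deconvolution with unknown noise distribution is possible for multivariate signals. Preprint hal-04928354, 2025.

\bibitem{GR} \'E. Gassiat and J. Rousseau. Nonparametric finite translation hidden Markov models and extensions. \emph{Bernoulli} 22(1), 2016.

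\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics, 1989}, pp. 148--188. Cambridge University Press, 1989.

\end{thebibliography}
\end{document}
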